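\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sgn}{sgn}

\title{Barrier and Lyapunov Functions beyond Zeno Times:\\ Converse Theorems for Geometric Hybrid Systems\\ with Vanishing Jumps}
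\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A barrier certificate for a hybrid system says nothing about what happens after a Zeno time, although the physical system may go on moving in contact. For geometric hybrid systems that satisfy the hybrid basic conditions, we introduce \emph{completed solutions}, in which the limiting directions of vanishing jumps act as additional velocities. We prove that these solutions have a compact trapping set for a safety specification if and only if there is a polynomial barrier function whose decrease at a jump is proportional to the length of the jump. We also prove a smooth converse Lyapunov theorem and a pointwise viability criterion for compact sets. The barrier and Lyapunov inequalities involve only the original flow and jump maps. For frictionless mechanical systems with independent unilateral constraints and sequential Newton impacts, completed solutions are exactly the motions of the measure differential inclusion, including persistent contact. Trapping and asymptotic stability of these motions are therefore characterized by inequalities for free flight and single impacts alone. Zeno solutions whose jumps do not shrink, such as chattering between logic modes, are not continued.
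\end{abstract}

\section{Introduction}

Mechanical systems with impacts are a principal source of hybrid models. Free motion is represented by a flow and each collision by a jump~\cite{GST}, and the resulting models can be formulated on manifolds~\cite{JOS}. Jirwankar, Ochoa, Montenegro~G., and Sanfelice~\cite{source} recently added inputs to the geometric framework. They developed control barrier functions and safety filters for it, with an impacting pendulum as the running example.

The guarantee provided by such a filter holds on the hybrid time domain of each solution. With inelastic collisions, that domain often ends at a finite ordinary time, at which infinitely many impacts accumulate. The solution then counts as complete, but the mechanism continues to move in contact with the wall. Safety is needed for that motion as well, and it does not follow from the hybrid certificate. In Example~\ref{ex:clock}, a valid barrier function certifies that a clock never passes zero.

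The converse theory has a matching gap. A state that touches a wall with zero normal velocity is a fixed point of the jump map, so no function can decrease strictly at its jump. With two or more degrees of freedom, such states form unbounded connected sets. Consequently, no compact set containing one of them is asymptotically stable in the hybrid sense or is the sublevel set of a strict barrier function (Remark~\ref{rem:why}). In particular, the converse Lyapunov theorem for hybrid systems~\cite{CTG} does not apply to an equilibrium of such a mechanism resting against a wall.

This paper closes both gaps by measuring the progress of a solution by ordinary time plus the total \emph{length} of its jumps, rather than their number. The contributions are the following.

\begin{enumerate}
\item We define completed solutions for every geometric hybrid system satisfying the basic conditions (Section~\ref{sec:model}). We give a pointwise necessary and sufficient condition for a compact set to be viable for all ordinary time, under an assumption on the jumps that holds for the mechanical systems below (Theorem~\ref{thm:viability}).

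\item We show that $C^1$ barrier functions remain valid for completed solutions if a jump inequality is also imposed slightly outside the safe set (Proposition~\ref{prop:sound}). The main result is the converse: a compact trapping set exists if and only if a polynomial barrier function with a proportional jump margin exists (Theorem~\ref{thm:barrier}).

\item We prove that a compact set is pre-asymptotically stable for completed solutions if and only if it has a smooth Lyapunov function with a proportional jump margin (Theorem~\ref{thm:lyapunov}). No robustness is assumed.

\item For plants on relaxed control bundles with locally bounded dynamics, we show that the corresponding control barrier functions exist exactly when some static feedback law yields a trapping set for its regularized closed loop (Theorem~\ref{thm:cbf}).

\item For frictionless mechanical systems with independent unilateral constraints and sequential Newton impacts, we identify completed solutions with the motions of nonsmooth mechanics (Theorem~\ref{thm:mechanics}). This yields converse barrier and Lyapunov theorems that cover accumulating impacts and persistent contact (Corollary~\ref{cor:mechanics}). The certificates contain no contact forces and no enumeration of contact modes.
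\end{enumerate}

\emph{Relation with previous work.} Zeno solutions have been continued by regularization~\cite{JELS}, by appending a constrained mode~\cite{AZGS,OrAmes}, and by restarting from the limit point~\cite{GS}. Lyapunov conditions for Zeno stability are studied in~\cite{OrAmes,MA}. The viability theory in~\cite{Aubin} accepts Zeno runs as viable. The converse theorems in~\cite{CTG,MengLiu} concern ordinary hybrid solutions, and those in~\cite{Ratschan,MC} concern continuous-time systems. In mechanics, impacts and contact are described together by measure differential inclusions~\cite{Moreau}, with existence results in~\cite{PS,Ballard}. Sufficient Lyapunov and barrier conditions for these inclusions appear in~\cite{Leine,Posa}. We know of no earlier converse theorem for them that allows restitution and persistent contact.

Several ideas are borrowed. Representing contact by many small impacts is the basis of impulse-based simulation~\cite{MirtichCanny}. Adding variation to time comes from graph completions~\cite{BR}, and Halm and Posa~\cite{HalmPosa} use such a parameter to write inelastic contact dynamics as a single differential inclusion. Here the jumps are instead given by an arbitrary reset map, and the contact velocities are derived from that map. Our chains follow Conley~\cite{Conley}; see~\cite{BS} for cone fields and~\cite{KGK} for a class of hybrid systems. Perturbing the dynamics, forming a value function or a reachable set, and then smoothing is the method of~\cite{CLS,TP,CTG,Ratschan}. The new ingredients are a perturbation adapted to vanishing jumps and the identification of its limits.

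\section{Notation and Preliminaries}

The closed unit ball is denoted by $\Ball$, the convex hull of a set $S$ by $\co S$, and the contingent cone to $S$ at $x$ by $\T_S(x)$. \emph{Mollification at radius $r$} means convolution with a smooth probability density that is supported in $r\Ball$ and is positive at the origin.

\subsection{Geometric Hybrid Systems}

We consider systems $\Hy=(C,F,D,G,\M)$ of the form
\begin{equation}\label{eq:H}
\dot x\in F(x)\quad x\in C,\qquad\qquad x^+\in G(x)\quad x\in D,
\end{equation}
on a $C^1$-manifold $\M$. Using Whitney's theorem, we fix an embedding of $\M$ as a closed submanifold of some $\R^L$. Lengths and polynomials refer to $\R^L$. A function on an open subset of $\M$ is called smooth if it is the restriction of a $C^\infty$ function on an open subset of $\R^L$.

Throughout, $\Hy$ satisfies the \emph{hybrid basic conditions}~\cite{GST,JOS}: the sets $C$ and $D$ are closed; $F$ on $C$ and $G$ on $D$ are locally bounded and have closed graphs and nonempty values; and $F(x)\subset\T_x\M$ is convex. We set $F=\varnothing$ on $\R^L\setminus C$ and $G=\varnothing$ on $\R^L\setminus D$. Solutions in the sense of~\cite{GST,source} are called \emph{ordinary}.

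\subsection{Lipschitz Functions on Closed Sets}

Let $E\subset[0,\infty)$ be closed, with $0\in E$. A \emph{gap} of $E$ is a bounded component $(a,b)$ of $[0,\infty)\setminus E$. A function $\varphi$ on $E$ that is Lipschitz on bounded sets is always extended affinely across the gaps. For $s_1<s_2$ in $E$,
\begin{equation}\label{eq:ftc}
\varphi(s_2)-\varphi(s_1)=\int_{E\cap[s_1,s_2]}\varphi'(s)\,\dd s+\sum_{\text{gaps }(a,b)\subset[s_1,s_2]}\bigl(\varphi(b)-\varphi(a)\bigr).
\end{equation}
Two Lipschitz functions that agree on a set have the same derivative almost everywhere on that set. In particular, the chain rule for $C^1$ functions holds almost everywhere on $E$.

Every sequence of closed sets $E_k\subset[0,\infty)$ has a subsequence that converges to a closed set $E$ in the sense of Kuratowski. This means that each point of $E$ is a limit of points $s_k\in E_k$, and that each cluster point of a sequence $s_k\in E_k$ belongs to $E$.

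\section{Modeling Hybrid Dynamics beyond Zeno Times}\label{sec:model}

We begin with an example in which the hybrid time domain hides a violation of safety.

\begin{example}[Bouncing ball with a clock]\label{ex:clock}
Let $x=(c,h,v)\in\R^3$ and
\[
F(x)=(1,v,-1)\ \text{ on } C=\{h\ge0\},\qquad G(x)=(c,0,-v/2)\ \text{ on } D=\{h=0,\ v\le0\}.
\]
The $C^1$ function $B(x)=9(v^2+2h)+(c+v)|c+v|$ is constant during flows, and
\[
K:=\{x\in C:B(x)\le0\}=\bigl\{x\in C: c+v+3\sqrt{v^2+2h}\le0\bigr\}.
\]
At a jump from $(c,0,v)$, the last expression equals $c+2|v|$ both before and after the jump. Hence $G(D\cap K)\subset K$, and \cite[Theorem~1 and Corollary~1]{source} show that $K$ is forward invariant. This set has nonempty interior and lies in $\{c\le0\}$, although $\dot c=1$. The certificate is correct because no ordinary solution from $K$ lasts long enough for the clock to pass zero.
\end{example}

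\subsection{Completed Solutions}

The force that supports the resting ball is not in the flow map. It can be recovered from the small jumps.

\begin{definition}[Directions of vanishing jumps]
For $x\in\R^L$, let $J(x)$ be the set of all limits of sequences
\[
\frac{g_k-x_k}{|g_k-x_k|},\qquad g_k\in G(x_k)\setminus\{x_k\},\quad x_k\to x,\quad g_k\to x,
\]
and define
\begin{equation}\label{eq:Fhat}
\Fh(x):=\co\Bigl(\bigl(\{1\}\times F(x)\bigr)\cup\bigl(\{0\}\times J(x)\bigr)\Bigr)\subset\R\times\R^L.
\end{equation}
\end{definition}

The map $J$ has closed graph, by a diagonal argument. Its values consist of unit vectors tangent to $\M$, and $J(x)\ne\varnothing$ implies $x\in G(x)$. Each set $\Fh(x)$ is compact and convex, and it is empty for $x\notin C\cup D$.

An \emph{arc} is a map $(t,x):E\to\R\times\R^L$ that is Lipschitz on bounded sets, where $E\subset[0,\infty)$ is closed, $0\in E$, and $t(0)=0$.

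\begin{definition}[Completed solution]\label{def:solution}
An arc $(t,x)$ with domain $E$ is a \emph{completed solution} to $\Hy$ if
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} $(t'(s),x'(s))\in\Fh(x(s))$ for almost all $s\in E$;
\item\label{S2} for each gap $(a,b)$, we have $x(b)\in G(x(a))$, $b-a=|x(b)-x(a)|$, and $t(b)=t(a)$.
\end{enumerate}
It is \emph{nontrivial} if $E\ne\{0\}$, \emph{complete} if $E$ is unbounded, and \emph{time-divergent} if $t$ is unbounded. It \emph{remains in} a set $S$ if $x(E)\subset S$.
\end{definition}

The component $t$ is ordinary time. An ordinary solution with compact domain becomes a completed solution when its jumps of length zero are deleted and it is parametrized by ordinary time plus accumulated jump length. Tails and concatenations of completed solutions are completed solutions. Gaps may accumulate from either side.

\begin{example}[Bouncing ball with a clock, revisited]
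At $h=v=0$, we have $J(x)=\{(0,0,1)\}$ and $F(x)=\{(1,0,-1)\}$. Taking equal weights in~\eqref{eq:Fhat} gives $t'=c'=1/2$ and $h'=v'=0$. Thus each Zeno solution has a continuation in which the ball rests and the clock runs. This continuation leaves $K$.
\end{example}

\subsection{Compactness}

The following notion includes all the approximations used below.

\begin{definition}[$\varepsilon$-arc]
Let $\varepsilon\ge0$. An arc is an \emph{$\varepsilon$-arc} if it satisfies~\ref{S1} and the following condition. For each gap $(a,b)$, with length $\tau=b-a$ and with $\zeta$ the slope of $(t,x)$ on it, there is $y\in x(a)+\varepsilon\Ball$ such that either
\begin{enumerate}[label=(\roman*)]
\item $\tau\le\varepsilon$ and $\zeta\in\Fh(y)+\varepsilon\Ball$; or
\item $\tau=|g-y|$ and $|\zeta-(0,(g-y)/\tau)|\le\varepsilon$ for some $g\in G(y)$.
\end{enumerate}
\end{definition}

The $0$-arcs are exactly the completed solutions.

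\begin{lemma}[Local averaging]\label{lem:average}
For each $\xi\in\R^L$ and $\eta>0$, there is $r>0$ with the following property. If $(t,x)$ is an $r$-arc, $s_1<s_2$ belong to its domain $E$, and $x(E\cap[s_1,s_2])\subset\xi+r\Ball$, then
\[
\frac{(t,x)(s_2)-(t,x)(s_1)}{s_2-s_1}\in\Fh(\xi)+\eta\Ball .
\]
\end{lemma}

\begin{proof}
The maps $F$ and $J$ are locally bounded and have closed graphs. Together with the definition of $J$, this gives $r_0>0$ such that $\Fh(\xi)+(\eta/2)\Ball$ contains $\Fh(y)$ for all $y\in\xi+r_0\Ball$, and contains $(0,(g-y)/|g-y|)$ for all $y,g\in\xi+r_0\Ball$ with $g\in G(y)\setminus\{y\}$. If $\Fh(\xi)$ is empty, this says that no such elements exist.

Let $r=\min\{r_0/6,\eta/2,1/2\}$. For each gap in $[s_1,s_2]$, the associated point $y$ satisfies $|y-\xi|\le2r$. For a gap of type (ii), we also have $(1-r)\tau\le2r$, so $|g-\xi|\le6r$. Hence the derivative of $(t,x)$ belongs to the closed convex set $\Fh(\xi)+\eta\Ball$ almost everywhere on $[s_1,s_2]$, and so does its mean.
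\end{proof}

Consider a completed solution and a nonmaximal $s\in E$. Either a gap begins at $s$, or $\Fh(x(s))\ne\varnothing$ by Lemma~\ref{lem:average}. In both cases, $x(s)\in C\cup D$. Thus completed solutions from points outside $C\cup D$ are trivial, and nontrivial ones remain in $\M$.

\begin{lemma}[Compactness]\label{lem:compact}
Let $\varepsilon_k\to0$, and let $(t_k,x_k)$ be $\varepsilon_k$-arcs with domains $E_k$ that remain in a common bounded set. Along a subsequence, $E_k$ converges to the domain $E$ of a completed solution $(t,x)$, and
\[
s_k\in E_k,\quad s_k\to s\qquad\Longrightarrow\qquad (t_k,x_k)(s_k)\to(t,x)(s).
\]
If $\sup E_k\to\infty$, then $(t,x)$ is complete.
\end{lemma}

\begin{proof}
By local boundedness of $F$ and $G$, the derivatives of the arcs and the lengths of their gaps have a common bound. Extend each arc with compact domain as a constant beyond $\max E_k$. Pass to a subsequence along which $E_k\to E$ and the extended arcs converge locally uniformly. Let $(t,x)$ be the restriction of the limit to $E$. The bound on the gaps shows that $E$ is unbounded if $\sup E_k\to\infty$.

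Let $(a,b)$ be a gap of $E$. For large $k$, its midpoint lies in a gap $(a_k,b_k)$ of $E_k$, and $a_k\to a$, $b_k\to b$. Eventually $b_k-a_k>\varepsilon_k$, so this gap has type (ii), with points $g_k\in G(y_k)$. Then $y_k\to x(a)$, $g_k\to x(b)$, and $t(b)=t(a)$. Since $G$ has closed graph and $b_k-a_k=|g_k-y_k|$, condition~\ref{S2} holds.

Almost every $s\in E$ is a point of differentiability of $(t,x)$ and a limit from the right of points of $E$. Fix such an $s$ and $\eta>0$, and take $r$ from Lemma~\ref{lem:average} for $\xi=x(s)$. Let $\bar s\in E$ be larger than $s$ and sufficiently close to it. Approximate $s$ and $\bar s$ by points of $E_k$. By the common Lipschitz bound, Lemma~\ref{lem:average} applies between these points for large $k$. Therefore,
\[
\frac{(t,x)(\bar s)-(t,x)(s)}{\bar s-s}\in\Fh(x(s))+\eta\Ball .
\]
Letting $\bar s\to s$ and then $\eta\to0$ proves~\ref{S1}.
\end{proof}

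\subsection{Existence of Time-Divergent Solutions}

Inequalities on the original flows and jumps control a $C^1$ function along every completed solution.

\begin{lemma}[Monotonicity]\label{lem:monotone}
Let $N\subset\M$ be open, let $V:N\to\R$ be $C^1$, and let $a,b\in\R$. Suppose that, for each $x\in N$,
\[
\dd V_x(f)\le a\quad\forall f\in F(x),\qquad V(g)-V(x)\le b\,|g-x|\quad\forall g\in G(x)\cap N.
\]
Then each completed solution satisfies $(V\circ x)'\le at'+b(1-t')$ at almost all $s\in E$ with $x(s)\in N$. If it remains in $N$, then
\begin{equation}\label{eq:monotone}
V(x(s))-V(x(0))\le a\,t(s)+b\,(s-t(s))\qquad\forall s\in E.
\end{equation}
\end{lemma}

\begin{proof}
Extend $V$ to a $C^1$ function on a neighborhood of $N$ in $\R^L$. Dividing the jump inequality by $|g-x|$ and passing to the limit gives $\dd V_x(j)\le b$ for $x\in N$ and $j\in J(x)$. Hence $\dd V_x(w)\le a\theta+b(1-\theta)$ for each $(\theta,w)\in\Fh(x)$, which proves the first claim. The second follows from~\eqref{eq:ftc} and~\ref{S2}.
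\end{proof}

The next assumption prevents a bounded solution from traveling an infinite distance in finite ordinary time. It is not needed in Sections~\ref{sec:barrier}--\ref{sec:cbf}.

\begin{assumption}\label{ass:pointed}
Each compact subset of $\M$ has an open neighborhood $N$ and a $C^1$ function $\psi:N\to\R$ such that $\psi(g)-\psi(x)\ge|g-x|$ for all $x\in N$ and $g\in G(x)\cap N$.
\end{assumption}

Under Assumption~\ref{ass:pointed}, we may shrink $N$ so that $\psi$ and its derivatives along $F$ are bounded. Lemma~\ref{lem:monotone}, with $V=-\psi$ and $b=-1$, then gives
\begin{equation}\label{eq:time}
s\le c\,(1+t(s))
\end{equation}
along completed solutions that remain in a given compact set, where $c$ depends only on that set. Thus every bounded complete solution is time-divergent.

\begin{theorem}[Viability beyond Zeno times]\label{thm:viability}
Let $K\subset\M$ be closed, and consider the condition
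\begin{equation}\label{eq:viability}
\bigl(G(x)\cap K\bigr)\setminus\{x\}\ne\varnothing\quad\text{or}\quad\Fh(x)\cap\bigl(\R\times\T_K(x)\bigr)\ne\varnothing\qquad\forall x\in K.
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item If a nontrivial completed solution remaining in $K$ starts from each point of $K$, then~\eqref{eq:viability} holds.
\item If~\eqref{eq:viability} holds and the completed solutions from $x_0\in K$ that remain in $K$ are uniformly bounded, then one of them is complete.
\end{enumerate}
In particular, if $K$ is compact and Assumption~\ref{ass:pointed} holds, then~\eqref{eq:viability} is equivalent to the existence, from each point of $K$, of a time-divergent completed solution that remains in $K$.
\end{theorem}

\begin{proof}
For (i), take a nontrivial solution from $x$ that remains in $K$. If a gap begins at $0$, the first alternative holds. Otherwise, $0$ is an accumulation point of the domain. The difference quotients at $0$ are bounded, and each of their cluster points belongs to $\R\times\T_K(x)$ and, by Lemma~\ref{lem:average}, to $\Fh(x)$.

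For (ii), let $R$ strictly exceed the bound on the solutions, and fix $\varepsilon\in(0,1)$. By~\eqref{eq:viability}, an $\varepsilon$-arc that ends in $K$ can be extended by one gap so that it again ends in $K$. We use either an exact jump, or a gap of length $\tau\le\varepsilon$ and slope $(\theta,\tilde w)$, where $(\theta,w)\in\Fh(x)$, $|\tilde w-w|\le\varepsilon$, and $x+\tau\tilde w\in K$. For $|x|<R$, these slopes and lengths are bounded by a constant $\Lambda$ independent of $\varepsilon$.

Consider the $\Lambda$-Lipschitz $\varepsilon$-arcs from $x_0$ that remain in $K$, have compact countable domain, and satisfy $s<1/\varepsilon$ and $|x(s)|<R$ at every nonmaximal point of the domain. Order them by extension. A totally ordered family without a largest element has an upper bound, obtained by taking the union and adjoining its limit point. By Zorn's lemma there is a maximal arc. It ends with $s\ge1/\varepsilon$ or $|x(s)|\ge R$, since otherwise it could be extended.

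Apply Lemma~\ref{lem:compact} to these arcs as $\varepsilon\to0$. Each limit remains in $K$. If the domains were bounded along a subsequence, a limit would reach $|x|\ge R$, contrary to the choice of $R$. Hence the limit is complete. The last assertion follows from~\eqref{eq:time}.
\end{proof}

When $F(x)$ and $G(x)$ list all the velocities and resets that a controller can choose, Theorem~\ref{thm:viability} is a test for controlled invariance. In Example~\ref{ex:clock}, the test fails at the origin, which lies in $K$.

\section{Barrier Certificates for Completed Solutions}\label{sec:barrier}

In \cite[Theorem~1]{source}, the flow inequality is imposed just outside the safe set and the jump inequality is imposed inside it. For $C^1$ functions, it is enough to extend the jump inequality a little farther.

\begin{proposition}[Invariance beyond Zeno times]\label{prop:sound}
Let $B_1,\dots,B_k:\M\to\R$ be $C^1$ and let $\delta>0$. Suppose that, for each $i$,
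\begin{align*}
\dd (B_i)_x(f)&\le0 &&\text{if } 0<B_i(x)<\delta,\ f\in F(x),\\
B_i(g)&\le\max\{B_i(x),0\} &&\text{if } B_i(x)<\delta,\ g\in G(x).
\end{align*}
Then each completed solution that starts in $\bigcap_i\{B_i\le0\}$ remains in that set.
\end{proposition}

\begin{proof}
Fix $i$, and extend $\beta=\max\{B_i\circ x,0\}$ affinely across the gaps. Lemma~\ref{lem:monotone} gives $\beta'\le0$ at almost all points of $E$ where $0<\beta<\delta$. Also, $\beta'=0$ almost everywhere on $\{\beta=0\}$. The slope of $\beta$ is nonpositive on each gap that begins with $\beta<\delta$. Thus $\beta$ is nonincreasing on every initial interval on which $\beta<\delta$. Since $\beta(0)=0$, it vanishes identically.
\end{proof}

The function in Example~\ref{ex:clock} violates this hypothesis: it increases at small jumps when $c>0$.

For the converse, fix a nonempty compact set $X_0\subset\M$ of initial states and a closed set $X_u\subset\M$ of unsafe states.

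\begin{definition}[Proportional barrier function]\label{def:barrier}
A $C^1$ function $B:\M\to\R$ is a \emph{proportional barrier function} for $(\Hy,X_0,X_u)$ if, for some $\delta>0$,
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} $\{B\le\delta\}$ is compact, $B\le-\delta$ on $X_0$, and $B>\delta$ on $X_u$;
\item\label{B2} $\dd B_x(f)\le-\delta$ whenever $|B(x)|<\delta$ and $f\in F(x)$;
\item\label{B3} $B(g)\le\max\{B(x)-\delta|g-x|,\,-\delta\}$ whenever $B(x)<\delta$ and $g\in G(x)$.
\end{enumerate}
\end{definition}

\begin{definition}[Trapping set]\label{def:trapping}
A compact set $K$ with $X_0\subset K\subset\M$ is a \emph{trapping set} for $(\Hy,X_0,X_u)$ if the completed solutions from $K$ are uniformly bounded and avoid $X_u$, and each complete one satisfies $x(s)\in\inte K$ for some $s>0$ in its domain.
\end{definition}

A trapping set need not be invariant, and its definition involves only the unperturbed system. The next definition describes the perturbations that it tolerates.

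\begin{definition}[$\varepsilon$-chain]\label{def:chain}
An \emph{$\varepsilon$-step of duration $\tau$} leads from $z\in\R^L$ to $z+w+\tau e$, where $|e|\le\varepsilon$ and, for some $y$ with $|y-z|<\varepsilon$, either
\begin{equation}\label{eq:increments}
w\in\tau F(y),\quad 0<\tau\le\varepsilon,\qquad\text{or}\qquad w\in G(y)-y,\quad\tau=|w|>0.
\end{equation}
An \emph{$\varepsilon$-chain} is a finite sequence $z_0,\dots,z_n$, $n\ge0$, in which consecutive points are joined by $\varepsilon$-steps. Its duration is the sum of the durations of its steps.
\end{definition}

A step copies the \emph{increment} of a flow or jump from a nearby state, with an error proportional to its duration. In particular, a jump of length zero causes no error. Parametrized by accumulated duration, with $t$ advancing only in flow steps, an $\varepsilon$-chain is an $\varepsilon$-arc with finite domain.

\begin{lemma}[Confinement]\label{lem:confine}
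Let $K\subset\R^L$ be compact and let $\Omega\subset\R^L$ be bounded and open. Suppose that all completed solutions from $K$ remain in $\Omega$, and that each complete one meets the interior of $K$ in $\R^L$ at some $s>0$. Then, for all small $\varepsilon>0$, every point of every $\varepsilon$-chain from $K$ has distance greater than $\varepsilon$ from $\R^L\setminus\Omega$.
\end{lemma}

\begin{proof}
Otherwise, there are $\varepsilon_k\to0$ and $\varepsilon_k$-chains from $K$ that come within $\varepsilon_k$ of $\R^L\setminus\Omega$. Stop each chain at the first such point, and discard the part before its last visit to $K$. The resulting chains start in $K$ and do not return to it. All their points except possibly the last belong to $\Omega$, so they are uniformly bounded.

If their durations are bounded along a subsequence, Lemma~\ref{lem:compact} gives a completed solution from $K$ that reaches $\R^L\setminus\Omega$, which is impossible. Otherwise, it gives a complete solution from $K$. This solution lies in the interior of $K$ at some $s>0$. For large $k$, the chains therefore return to $K$, which is again a contradiction.
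\end{proof}

We now state the main result.

\begin{theorem}[Converse barrier theorem]\label{thm:barrier}
Let $\Hy$ satisfy the hybrid basic conditions, let $X_0\subset\M$ be nonempty and compact, and let $X_u\subset\M$ be closed. The following statements are equivalent:
\begin{enumerate}[label=(\alph*)]
\item there is a trapping set for $(\Hy,X_0,X_u)$;
\item for some $\varepsilon>0$, the $\varepsilon$-chains from $X_0$ are uniformly bounded and stay at distance at least $\varepsilon$ from $X_u$;
\item there is a polynomial proportional barrier function for $(\Hy,X_0,X_u)$;
\item there is a proportional barrier function for $(\Hy,X_0,X_u)$.
\end{enumerate}
For each $B$ as in (d), the set $\{B\le0\}$ is a trapping set, and completed solutions from it remain in it.
\end{theorem}

\begin{proof}
\emph{(a) implies (b).} Given a trapping set $K$, let
\[
K'=\bigl\{z\in\R^L:\dist(z,K)\le\min\{1,\dist(z,\M\setminus K)\}\bigr\}.
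\]
This set is compact, $K'\cap\M=K$, and the interior of $K'$ in $\R^L$ contains the interior of $K$ in $\M$. Solutions from $K'\setminus\M$ are trivial. Lemma~\ref{lem:confine} therefore applies to $K'$, with $\Omega$ a large open ball from which $X_u$ has been removed.

\emph{(b) implies (c).} Let $\mathcal R$ be the set of all points of $\varepsilon$-chains from $X_0$, and let $\rho=\dist(\cdot,\mathcal R)$. Take $y$, $w$, and $\tau$ as in~\eqref{eq:increments}. If $p\in\mathcal R$ and $|p-y|<\varepsilon$, then $p+w+\varepsilon\tau\Ball\subset\mathcal R$. Choosing $p$ almost nearest to $z$ gives
\begin{equation}\label{eq:distance}
\rho(z+w)\le\max\{\rho(z)-\varepsilon\tau,0\}\qquad\text{whenever }\rho(z)+|z-y|<\varepsilon.
\end{equation}

Put $r=\varepsilon/10$. Let $\tilde\rho$ be the mollification of $\rho$ at radius $r$, so that $|\tilde\rho-\rho|\le r$, and let $B=\tilde\rho-5r$. Then $B\le-4r$ on $X_0$ and $B\ge4r$ on $X_u$. The sublevel sets of $B$ in $\R^L$ are compact because $\mathcal R$ is bounded.

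Suppose that $B(x)<2r$. Then $\rho(x)<8r$, so~\eqref{eq:distance} holds with $y=x$ for every $z\in x+r\Ball$. If also $B(x)>-2r$, then $\rho>r$ on that ball. Averaging~\eqref{eq:distance} with $w=\tau f$ and letting $\tau\to0$ yields
\begin{equation}\label{eq:Bflow}
\dd B_x(f)\le-\varepsilon\qquad\text{if }|B(x)|<2r,\ f\in F(x).
\end{equation}
Next, take $g\in G(x)\setminus\{x\}$, $w=g-x$, and $\tau=|w|$. If $\rho(x)-\varepsilon\tau\ge r$, then the maximum in~\eqref{eq:distance} equals $\rho(z)-\varepsilon\tau$ throughout $x+r\Ball$. Otherwise, it is at most $2r$ throughout that ball. Averaging in either case yields
\begin{equation}\label{eq:Bjump}
B(g)\le\max\{B(x)-\varepsilon|g-x|,\,-3r\}\qquad\text{if }B(x)<2r,\ g\in G(x),
\end{equation}
the case $g=x$ being trivial.

It remains to replace $B$ by a polynomial. Choose a ball $Z=R\Ball$ containing $\{B\le2r\}$, and let $\Lambda$ bound $F$ on $Z$. There is a polynomial $P$ such that
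\[
|P-B|\le r\ \text{ and }\ |\nabla P-\nabla B|\le\frac{r}{1+\Lambda}\ \text{ on }Z,\qquad P>r\ \text{ outside }Z.
\]
Indeed, approximate $B$ in the $C^1$ norm on $3R\Ball$ by a polynomial $P_0$, with half these errors, and add $(|x|/(2R))^{2k}$. For large $k$, the added term is $C^1$-small on $Z$, is nonnegative, and exceeds $r+|P_0|$ outside $3R\Ball$.

The polynomial $P$ satisfies~\ref{B1} with $\delta=r$. If $|P(x)|<r$, then $x\in Z$ and $|B(x)|<2r$, so~\eqref{eq:Bflow} gives~\ref{B2}. If $P(x)<r$ and $g\in G(x)$, then~\eqref{eq:Bjump} applies and both points lie in the convex set $Z$. Hence either $P(g)\le P(x)-(\varepsilon-r)|g-x|$ or $P(g)\le-2r$. This gives~\ref{B3}.

\emph{(c) implies (d)} trivially.

\emph{(d) implies (a).} By Proposition~\ref{prop:sound}, completed solutions from the compact set $K=\{B\le0\}$ remain in $K$. Lemma~\ref{lem:monotone} applies on $N=\{|B|<\delta\}$ with $a=b=-\delta$. Thus $B$ cannot vanish identically along a nontrivial solution. Applying this to a tail of a complete solution shows that $B(x(s))<0$ for some $s>0$. This also proves the last assertion.
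\end{proof}

\begin{remark}
Statements (b)--(d) mention neither $J$ nor completed solutions. Their equivalence with (a) shows that the motions added in Definition~\ref{def:solution} are already accounted for by small perturbations of the ordinary flows and jumps. If all the data are semialgebraic over $\mathbb Q$, the existence of $B$ and $\delta$ in (c), with $B$ of a given degree, is decidable by quantifier elimination. A search over degrees then terminates exactly when a trapping set exists.
\end{remark}

\section{Lyapunov Certificates for Completed Solutions}\label{sec:lyapunov}

Let $\A\subset\Oo\subset\M$, with $\A$ nonempty and compact and $\Oo$ open.

\begin{definition}\label{def:stability}
The set $\A$ is \emph{pre-asymptotically stable on $\Oo$ for completed solutions} if
\begin{enumerate}[label=(\roman*)]
\item for each neighborhood of $\A$, all completed solutions starting sufficiently near $\A$ remain in it;
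\item the completed solutions from each compact subset of $\Oo$ remain in a common compact subset of $\Oo$;
\item each complete solution from $\Oo$ satisfies $\dist(x(s),\A)\to0$ as $s\to\infty$ in its domain.
\end{enumerate}
\end{definition}

\begin{theorem}[Converse Lyapunov theorem]\label{thm:lyapunov}
Let $\Hy$ satisfy the hybrid basic conditions. The compact set $\A$ is pre-asymptotically stable on $\Oo$ for completed solutions if and only if $G(\Oo)\subset\Oo$ and there are functions $V,\alpha:\Oo\to[0,\infty)$ with the following properties. Both vanish exactly on $\A$, $\alpha$ is continuous, $V$ is smooth with compact sublevel sets, and, for all $x\in\Oo$,
\begin{equation}\label{eq:lyapunov}
\dd V_x(f)\le-\alpha(x)\quad\forall f\in F(x),\qquad V(g)\le V(x)-\alpha(x)\,|g-x|\quad\forall g\in G(x).
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $V$ and $\alpha$ exist. By Lemma~\ref{lem:monotone}, $V$ is nonincreasing along a completed solution as long as that solution remains in $\Oo$. The solution cannot leave $\Oo$ across a gap, since $G(\Oo)\subset\Oo$. It cannot leave at an accumulation point of its domain, since sublevel sets of $V$ are compact subsets of the open set $\Oo$. This gives (i) and (ii) of Definition~\ref{def:stability}. If $V$ had a positive limit along a complete solution, that solution would remain in an open set on which $\alpha\ge c>0$. Then~\eqref{eq:monotone} would give $V(x(s))\le V(x(0))-cs$, which is impossible. This gives (iii).

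For the converse, $G(\Oo)\subset\Oo$ follows from (ii). Replace $\Oo$ by the open set $\R^L\setminus(\M\setminus\Oo)$. The hypotheses persist because solutions from points outside $\M$ are trivial. Choose compact sets $K_k$ with $K_0=\A$, $K_{k-1}\subset\inte K_k$, and $\bigcup_kK_k=\Oo$.

\emph{Step 1: Bounds on chains.} Fix $k\ge1$. Choose an open set $\Omega_k$, with compact closure in $\Oo$, in which all solutions from $K_k$ remain. Choose $r_k\in(0,1/k)$ such that $\A_k=\A+r_k\Ball\subset\Oo$ and solutions from $\A_k$ remain at distance less than $1/k$ from $\A$. For sufficiently small $\varepsilon>0$:
\begin{enumerate}[label=(\arabic*)]
\item $\varepsilon$-chains from $K_k$ stay at distance greater than $\varepsilon$ from $\R^L\setminus\Omega_k$;
\item $\varepsilon$-chains from $\A_k$ stay within distance $1/k$ of $\A$;
\item $\varepsilon$-chains from $K_k$ that avoid $\A_k$ have duration at most $1/\varepsilon$.
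\end{enumerate}
Properties (1) and (2) follow from Lemma~\ref{lem:confine}, because complete solutions converge to $\A$. If (3) failed for arbitrarily small $\varepsilon$, then (1) and Lemma~\ref{lem:compact} would give a complete solution from $K_k$ that avoids $\inte\A_k$, contradicting (iii). Fix such an $\varepsilon$.

\emph{Step 2: A value function.} Let $\ell(z)=\min\{1,\max\{\dist(z,\A)-1/k,0\}\}$ and
\[
W(z)=\sup\Bigl(\sum_{i=0}^{n-1}\tau_i\,\ell(z_i)+\ell(z_n)\Bigr)\in[0,\infty],
\]
where the supremum is over $\varepsilon$-chains $z=z_0,\dots,z_n$ with step durations $\tau_i$. A sufficiently small translate of a chain is again a chain, because the inequality $|y-z|<\varepsilon$ in Definition~\ref{def:chain} is strict. Hence $W$ is lower semicontinuous. Clearly $W\ge\ell$. By (2), $W=0$ on $\A_k$. By (1)--(3) and local boundedness of $G$, $W$ is finite on $K_k$.

For each step from $z$ to $z'$ of duration $\tau$, we have $W(z)\ge\tau\ell(z)+W(z')$. Thus $Y=1-e^{-W}$ takes values in $[0,1]$ and satisfies
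\begin{equation}\label{eq:zubov}
Y(z')\le Y(z)-\tau\,\ell(z)\bigl(1-Y(z)\bigr).
\end{equation}

\emph{Step 3: Smoothing.} Choose $0<r<\min\{\varepsilon,r_k\}$ such that $K_{k-1}+r\Ball\subset\inte K_k$. Let $V_k$ and $\alpha_k$ be the mollifications at radius $r$ of $Y$ and $\ell(1-Y)$, respectively. If $(w,\tau)$ satisfies~\eqref{eq:increments} with $y=x$, then there is a step from $z$ to $z+w$ for every $z\in x+r\Ball$. Averaging~\eqref{eq:zubov} gives
\[
V_k(x+w)\le V_k(x)-\tau\alpha_k(x).
\]
Therefore $(V_k,\alpha_k)$ satisfies~\eqref{eq:lyapunov} on $\R^L$. Both functions take values in $[0,1]$ and vanish on $\A$. Both are positive at each $x\in\inte K_k$ with $\dist(x,\A)>1/k$.

Let $\mathcal R_k$ be the open set of all points of $\varepsilon$-chains from $\inte K_k$. The indicator function of $\R^L\setminus\mathcal R_k$ does not increase along steps. Its mollification $Z_k$ at radius $r$ therefore satisfies~\eqref{eq:lyapunov} with $\alpha=0$. Moreover, $Z_k=0$ on $K_{k-1}$, and $Z_k=1$ outside $\Omega_k$ by (1).

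\emph{Step 4: Summation.} Each $V_k$ has bounded derivatives of all orders. Choose $c_k\in(0,2^{-k}]$ with $c_k\|V_k\|_{C^k}\le2^{-k}$, and set
\[
V=\sum_{k\ge1}c_kV_k+\sum_{k\ge1}Z_k,\qquad\alpha=\sum_{k\ge1}c_k\alpha_k.
\]
The sum of the $Z_k$ is locally finite on $\Oo$, so $V$ is smooth there. The pair satisfies~\eqref{eq:lyapunov}, and both functions vanish exactly on $\A$. Finally, $V\ge k$ outside $\Omega_1\cup\dots\cup\Omega_k$, so its sublevel sets are compact. Restriction to $\M$ completes the proof.
\end{proof}

\section{Control Barrier Functions and Safety Filters}\label{sec:cbf}

We now add inputs, following~\cite{source}. Let $(\M,\U,\pi)$ be a relaxed $C^1$-control bundle, so that $\U$ is a topological space and $\pi:\U\to\M$ is onto. Consider the plant
\[
\dot x\in F_P(\chi)\quad\chi\in C_P,\qquad x^+\in G_P(\chi)\quad\chi\in D_P,\qquad x=\pi(\chi).
\]

\begin{assumption}\label{ass:plant}
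The maps $F_P$ and $G_P$ have nonempty values on $C_P$ and $D_P$, respectively. For each compact $Z\subset\M$, the sets $F_P(C_P\cap\pi^{-1}(Z))$ and $G_P(D_P\cap\pi^{-1}(Z))$ are bounded.
\end{assumption}

A section $\kappa:\M\to\U$ is \emph{admissible} if it maps $\pi(C_P)$ into $C_P$ and $\pi(D_P)$ into $D_P$. No regularity is required. Its \emph{regularized closed loop} $\Hy_\kappa$ is obtained by closing the graphs of $F_P\circ\kappa$ over $\pi(C_P)$ and of $G_P\circ\kappa$ over $\pi(D_P)$, and then taking convex hulls of the flow values. This is the Krasovskii regularization~\cite{GST}, and it satisfies the basic conditions.

Given $B$ and $\delta$, let $\Gamma(x)$ be the set of $\chi\in\pi^{-1}(x)$ such that
\begin{itemize}
\item if $x\in\pi(C_P)$, then $\chi\in C_P$ and~\ref{B2} holds at $x$ with $F(x)$ replaced by $F_P(\chi)$;
\item if $x\in\pi(D_P)$, then $\chi\in D_P$ and~\ref{B3} holds at $x$ with $G(x)$ replaced by $G_P(\chi)$.
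\end{itemize}

\begin{definition}
A $C^1$ function $B$ is a \emph{proportional control barrier function} if, for some $\delta>0$, condition~\ref{B1} holds and $\Gamma(x)\ne\varnothing$ for all $x\in\M$.
\end{definition}

\begin{theorem}[Converse control barrier theorem]\label{thm:cbf}
Under Assumption~\ref{ass:plant}, there is an admissible $\kappa$ for which $(\Hy_\kappa,X_0,X_u)$ has a trapping set if and only if there is a proportional control barrier function $B$. In that case, $B$ can be chosen to be a polynomial. For every selection $\kappa$ from $\Gamma$, completed solutions to $\Hy_\kappa$ from $\{B\le0\}$ remain in that set.
\end{theorem}

\begin{proof}
If $\Hy_\kappa$ has a trapping set, Theorem~\ref{thm:barrier} gives a polynomial $B$ and $\delta>0$ for which~\ref{B1} holds and $\kappa(x)\in\Gamma(x)$ for all $x$.

Conversely, each selection $\kappa$ from $\Gamma$ is admissible. Conditions~\ref{B2} and~\ref{B3} are nonstrict inequalities between continuous functions, imposed on open sets of states, and~\ref{B2} is convex in $f$. They therefore survive regularization. Hence $B$ is a proportional barrier function for $\Hy_\kappa$, and Theorem~\ref{thm:barrier} applies.
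\end{proof}

In particular, the conclusion holds for any pointwise optimal filter $\kappa(x)\in\arg\min_{\chi\in\Gamma(x)}Q_\mu(\chi)$, where $Q_\mu$ measures the deviation from a nominal law as in~\cite{source}. The filter imposes one inequality for flows and one for jumps. It does not need to detect that a Zeno time has passed.

\section{Application to Mechanical Systems with Impacts}\label{sec:mechanics}

Let $Q$ be a smooth manifold with the Riemannian metric given by the kinetic energy. Let $\M=\T Q$, smoothly embedded, with states $x=(q,v)$. Smooth functions $h_1,\dots,h_m$ define the admissible configurations $Q_+=\{q:h_i(q)\ge0\ \forall i\}$. Write
\[
\nu_i=\operatorname{grad}h_i,\qquad u_i(x)=\langle\nu_i(q),v\rangle,\qquad n_i(x)=\operatorname{vlft}_x(\nu_i(q)),
\]
where $\operatorname{vlft}$ is the vertical lift. With $\mathfrak S$ the geodesic spray, the hybrid model is
\begin{equation}\label{eq:mech}
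\begin{aligned}
C&=\{x:q\in Q_+\},\qquad F(x)=\mathfrak S(x)+\operatorname{vlft}_x(\Phi(x)),\\
D&=\textstyle\bigcup_iD_i,\qquad D_i=\{x\in C:h_i(q)=0,\ u_i(x)\le0\},\\
G(x)&=\bigl\{\bigl(q,\ v-(1+\lambda)\,u_i(x)\,\nu_i(q)/\|\nu_i(q)\|^2\bigr): x\in D_i,\ \lambda\in\Lambda_i(x)\bigr\}.
\end{aligned}
\end{equation}
Here $\|\cdot\|$ is the Riemannian norm, $\Phi(x)\subset\T_qQ$ is the set of applied forces, and $\Lambda_i(x)$ is the set of restitution coefficients at wall $i$.

\begin{assumption}\label{ass:mech}
At each $q\in Q_+$, the vectors $\nu_i(q)$ with $h_i(q)=0$ are linearly independent. The map $\Phi$ on $C$ is locally bounded and has closed graph and nonempty convex values. Each map $\Lambda_i$ on $D_i$ has closed graph and nonempty values in $[0,1]$.
\end{assumption}

This class contains the regularized closed loops obtained from any locally bounded feedback law for the force and the restitution coefficient, as in the pendulum of~\cite{source}.

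\subsection{Completed Solutions Are Physical Motions}

A \emph{cascade} is a family of states $(x_\beta)_{\beta\le\gamma}$, indexed by a countable ordinal, such that $x_{\beta+1}\in G(x_\beta)\setminus\{x_\beta\}$ and the state at each limit ordinal is the limit of the preceding states. Thus simultaneous collisions are resolved one wall at a time, in any order. If only one wall is touched, a cascade contains at most one impact.

\begin{definition}[Motion]
A \emph{motion} on $[0,T]$ is a function $x=(q,v)$ of bounded variation with values in $C$, including end values $x(0^-)$ and $x(T^+)$, that satisfies the measure differential equation
\begin{equation}\label{eq:mdi}
\dd x=f(t)\,\dd t+\sum_{i=1}^m n_i(x)\,\dd\mu_i+\sum_{a\in[0,T]}\bigl(x(a^+)-x(a^-)\bigr)\delta_a .
\end{equation}
Here $f(t)\in F(x(t))$ is measurable, and each $\mu_i$ is a finite nonnegative measure without atoms that is carried by $\{t:h_i(q(t))=0\}$. Each discontinuity is equipped with a cascade from $x(a^-)$ to $x(a^+)$, whose states count as states of the motion. A motion on $[0,\infty)$ is one that restricts to a motion on each $[0,T]$.
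\end{definition}

The measures $\mu_i$ are the contact reactions. Equation~\eqref{eq:mdi} is the first-order form of the equation of motion with perfect unilateral constraints~\cite{Moreau,Ballard}. In particular, $q$ is Lipschitz and $\dot q=v$ almost everywhere. No restriction is placed on how the impact times accumulate.

For $x\in C$, let $I(x)=\{i:h_i(q)=0,\ u_i(x)=0\}$.

\begin{lemma}\label{lem:mech}
Under Assumption~\ref{ass:mech}, the system~\eqref{eq:mech} satisfies the basic conditions and Assumption~\ref{ass:pointed}, and $J(x)=\{n_i(x)/|n_i(x)|:i\in I(x)\}$ for $x\in C$.
\end{lemma}

\begin{proof}
The basic conditions follow directly from the assumptions. An impact at wall $i$ adds $p\nu_i$ to $v$, where $p=(1+\lambda)|u_i|/\|\nu_i\|^2$. On compact sets, its length is comparable to $p$ and to $|u_i|$. Thus vanishing impacts at wall $i$ can converge to $x$ only if $i\in I(x)$, and their directions converge to $n_i(x)/|n_i(x)|$. For $i\in I(x)$, such impacts occur from the states $(q,v-\nu_i/k)$.

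By linear independence and a partition of unity, there is a smooth vector field $\xi$ on $Q$ with $\langle\xi,\nu_i\rangle\ge1$ on $Q_+\cap\{h_i=0\}$ for each $i$. Each impact increases $\langle\xi(q),v\rangle$ by at least $p$. A large multiple of this function serves as $\psi$ on any precompact open set.
\end{proof}

\begin{theorem}[Identification]\label{thm:mechanics}
Under Assumption~\ref{ass:mech}, the completed solutions to~\eqref{eq:mech} that start in $C$ and have compact domain are, up to reparametrization, exactly the motions on compact intervals. The reparametrization preserves ordinary time and the states visited. Bounded complete solutions correspond to bounded motions on $[0,\infty)$.
\end{theorem}

\begin{proof}
Let $(t,x)$ be a completed solution from $C$ with compact domain $E$. It remains in $C$, since $C$ is closed and contains $D\cup G(D)$.

\emph{Step 1: The reactions are bounded.} By Lemma~\ref{lem:mech} and Filippov's measurable selection lemma, almost everywhere on $E$ we can write
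\[
t'=\theta,\qquad x'=\theta f+\sum_i p_i\,n_i(x),\qquad\theta+\sum_ip_i\,|n_i(x)|=1.
\]
Here $f\in F(x)$ and $\theta,p_i\ge0$ are measurable, and $p_i=0$ for $i\notin I(x)$. Put $r=\sum_ip_i\nu_i$. The derivative of $u_i\circ x$ vanishes almost everywhere on its zero set. Hence, almost everywhere,
\[
\theta\,\dd u_i(f)+\langle\nu_i,r\rangle=0\qquad\forall i\in I(x).
\]
Multiplying by $p_i$ and summing gives $\|r\|^2\le c_1\theta\sum_ip_i$. Linear independence and compactness give $\sum_ip_i\le c_2\|r\|$. Therefore $\sum_ip_i\le c_1c_2^2\,\theta$, and $\theta$ is bounded below by a positive constant almost everywhere on $E$.

It follows that each compact set $E_a=\{s\in E:t(s)=a\}$ has measure zero. Since $t$ is nondecreasing, $E_a$ is a singleton for all but countably many $a$ in the range of $t$. The map $t$ sends the measure $\theta\,\dd s$ on $E$ to Lebesgue measure. Changing variables in~\eqref{eq:ftc} thus gives~\eqref{eq:mdi}, with $\dd\mu_i=(p_i/\theta)\,\dd t$, $x(a^-)=x(\min E_a)$, and $x(a^+)=x(\max E_a)$.

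\emph{Step 2: Each instantaneous transition is a cascade.} Since $E_a$ has measure zero, \eqref{eq:ftc} shows that any smooth function of the state changes on $E_a$ only through gaps. In particular, $q$ is constant on $E_a$.

Suppose that $s_0\in E_a$ is a limit from the right of points of $E_a$. Choose $s_1\in E_a$ with $s_1>s_0$ so close to $s_0$ that every gap in $[s_0,s_1]$ is an impact at a wall in $I=I(x(s_0))$. This is possible by the proof of Lemma~\ref{lem:mech}. Let $\Pi$ be the orthogonal projection of $\T_qQ$ onto the span of $\{\nu_i:i\in I\}$, so that $\Pi v(s_0)=0$. An impact at a wall in $I$ leaves $v-\Pi v$ unchanged and, because $\lambda\le1$, does not increase $\|v\|$. It therefore does not increase $\|\Pi v\|^2$. Hence $\Pi v=0$ on $E_a\cap[s_0,s_1]$, and no impact of positive length occurs there. However, $[s_0,s_1]$ must contain a gap, since $E_a$ has measure zero. This is a contradiction.

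Thus $E_a$ contains no infinite strictly decreasing sequence. It is therefore well ordered and countable, and the restriction of $x$ to it is a cascade.

\emph{Step 3: Each motion is a completed solution.} Take a motion on $[0,T]$. At each interior time where $v$ is continuous, $h_i\circ q$ is differentiable with derivative $u_i$, and this derivative vanishes if $h_i(q)=0$. Since $\mu_i$ has no atoms, $i\in I(x(t))$ for $\mu_i$-almost all $t$.

Impacts do not increase $\|v\|$, so all states of the motion lie in a compact set. Let $\psi$ be the function from Lemma~\ref{lem:mech} for this set. By transfinite induction, the total length $\ell_a$ of the impacts in the cascade at time $a$ is at most $\psi(x(a^+))-\psi(x(a^-))$. Since $x$ has bounded variation, the measure
\[
\sigma=\dd t+\sum_i|n_i(x)|\,\dd\mu_i+\sum_a\ell_a\delta_a
\]
is finite. Let $s\mapsto t(s)$ be the generalized inverse of its distribution function. This map is continuous and sends Lebesgue measure to $\sigma$. On the interval of length $\ell_a$ where $t(s)=a$, place the impacts of the cascade in order, as gaps of their own lengths. Elsewhere, use the state of the motion at time $t(s)$.

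By~\eqref{eq:mdi}, the resulting curve is an indefinite integral. On gaps, the integrand is the slope required by~\ref{S2}. Almost everywhere else, it is the density of the nonatomic part of $(\dd t,\dd x)$ with respect to the nonatomic part of $\sigma$. That density is a convex combination of $(1,f)$ and the vectors $(0,n_i/|n_i|)$ with $i\in I(x)$. The curve is therefore Lipschitz and satisfies~\ref{S1} and~\ref{S2}.

The assertion about complete solutions follows from~\eqref{eq:time} and $t(s)\le s$.
\end{proof}

\subsection{Converse Theorems for Systems with Contact}

\begin{corollary}\label{cor:mechanics}
Consider~\eqref{eq:mech} under Assumption~\ref{ass:mech}.
\begin{enumerate}[label=(\roman*)]
\item If the motions from $x_0\in C$ are uniformly bounded, each of them extends to $[0,\infty)$.
\item Let $X_0\subset C$ be nonempty and compact, and let $X_u\subset C$ be closed. A polynomial satisfying~\ref{B1}--\ref{B3} for some $\delta>0$ exists if and only if there is a compact set $K$, with $X_0\subset K\subset C$, such that the motions from $K$ are uniformly bounded and avoid $X_u$, and each motion from $K$ on $[0,\infty)$ meets the interior of $K$ relative to $C$ at some positive time.
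\item A nonempty compact set $\A$ is asymptotically stable on an open set $\Oo\supset\A$, in the sense of Definition~\ref{def:stability} applied to motions with $t\to\infty$, if and only if $G(\Oo)\subset\Oo$ and there is a smooth Lyapunov function as in Theorem~\ref{thm:lyapunov}.
\end{enumerate}
\end{corollary}

\begin{proof}
We verify~\eqref{eq:viability} for the set $C$. If $h_i(q)=0$ and $u_i(x)<0$ for some $i$, there is a jump to another point of $C$. Otherwise, $u_i(x)\ge0$ for all walls touched at $q$, and linear independence gives $F(x)\subset\T_C(x)$. Apply Theorem~\ref{thm:viability}(ii) at the final state of the given motion. Theorem~\ref{thm:mechanics} then gives (i).

Items (ii) and (iii) follow from Theorems~\ref{thm:barrier}, \ref{thm:lyapunov}, and~\ref{thm:mechanics}. For the relative interior in (ii), use $C$ in place of $\M$ when defining $K'$ in the proof of Theorem~\ref{thm:barrier}. This is valid because $C$ contains $X_u$ and all nontrivial solutions. In the other direction, take $K=C\cap\{B\le0\}$ and apply the trapping property to a tail that starts at a positive time.
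\end{proof}

The inequalities in (ii) and (iii) involve only free flight and impacts at one wall. They nevertheless govern all combinations of persistent contacts and all transitions between them.

\begin{remark}[Why the margin must vanish with the jump]\label{rem:why}
Suppose that $\dim Q\ge2$ and $i\in I(q,v)$. All states $(q,\tilde v)$ with $\langle\nu_i,\tilde v\rangle=0$ are fixed points of $G$, and they form a vector space of positive dimension. If a compact set $\A$ contains $(q,v)$, there are thus fixed points outside $\A$ and arbitrarily near it. Each gives a constant complete ordinary solution, so $\A$ is not pre-asymptotically stable in the sense of~\cite{GST,CTG}. Likewise, if a compact set $\{B\le0\}$ contains $(q,v)$, then $B$ vanishes at some fixed point, and the strict condition $B(G(x))\subset(-\infty,0)$ fails there. Deleting the fixed points from $D$ would violate the basic conditions.
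\end{remark}

Theorem~\ref{thm:mechanics} is restricted to frictionless walls, but Theorems~\ref{thm:viability}, \ref{thm:barrier}, \ref{thm:lyapunov}, and~\ref{thm:cbf} are not. The last example shows how a frictional impact law determines the contact law.

\begin{example}[Bouncing ball with friction]
Replace the clock in Example~\ref{ex:clock} by a horizontal velocity $w$, with $\dot w=0$ in flight. At an impact, let $P=\frac32|v|$ be the normal impulse and let
\[
w^+=w-\sgn(w)\min\{|w|,\mu P\},
\]
where $\mu>0$. In the coordinates $(w,h,v)$, the set $J$ at $h=v=0$ consists of the normalized vectors $(-k,0,1)$, where $k=\mu\sgn w$ if $w\ne0$ and $k\in[-\mu,\mu]$ if $w=0$. Along a completed solution that remains in $\{h=v=0\}$, the reaction balances gravity, so $\dd w/\dd t=-k$. This is Coulomb's law, including sticking. Assumption~\ref{ass:pointed} holds with $\psi=(1+\mu)v$.

The function $w+\mu v$ decreases at rate $\mu$ in flight and is unchanged by impacts with $w\ge\mu P$. It illustrates how a certificate records the effect of a contact force through its dependence on the normal velocity.
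\end{example}

\section{Conclusions and Future Work}

The vanishing jumps of a hybrid system determine a class of solutions that can continue beyond Zeno times. Under the hybrid basic conditions, trapping and pre-asymptotic stability of compact sets for these solutions are equivalent to the existence of smooth certificates on the original data, with a jump margin proportional to the jump length. For frictionless mechanisms with independent constraints and sequential Newton impacts, these solutions are the physical motions. A safety filter built from such a certificate therefore remains valid during persistent contact.

Two cases are left open. Zeno solutions whose jumps stay bounded away from zero in length are already complete in our parametrization, so sliding caused by chattering between logic modes needs a different construction. For general mechanisms with friction at several contacts, the converse theorems apply to any hybrid model satisfying the basic conditions, but its completed solutions have yet to be compared with the standard contact laws.

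\end{document}
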